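\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\rk}{\mathop{\rm rk}\nolimits}
\newcommand{\Hom}{\mathop{\rm Hom}\nolimits}
\newcommand{\Alt}{\mathop{\rm Alt}\nolimits}
\newcommand{\eop}{\hfill$\square$\smallskip}

\begin{document}

\begin{center}
\large Matrix multiplication algorithms invariant under \\
a large irreducible simple group
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}\noindent
Let a finite quasisimple or symmetric group $G$ act irreducibly on
$\CC^n$, and let $|G|$ be superpolynomial in $n$. We study the least
length of an algorithm for multiplication of $n\times n$ matrices
that is invariant under conjugation by $G$. For groups of Lie type
this length is at least $n^{3-o(1)}$. For $S_N$, $A_N$ and the double
cover of $A_N$ we find it up to a factor $n^{o(1)}$, provided that
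$(\ln n)/N$ tends to $0$ or to $\infty$. In the first case the
exponent is $3$. In the second case it is given by a matching problem
on the cells of a Young diagram, whose costs are the exponents of
rectangular matrix multiplication, and it takes all values from
$\omega$ to $3$. In the remaining range $\ln n\asymp N$ we show that
the exponent can exceed $\omega$ even for a rectangular diagram.

({\em MSC classification 68Q17, 20C30, 20C33}).
\end{abstract}

{\bf 1. Introduction.} Burichenko [1] and, independently, Chiantini,
Ikenmeyer, Landsberg and Ottaviani [2] and Grochow and Moore [3]
suggested looking for fast matrix multiplication algorithms among
those invariant under a group chosen in advance. A large group makes
the search much smaller, but it may also exclude all the short
algorithms. So one would like to know, for a given group, how short an
invariant algorithm can be.

Answers have been obtained mostly for small matrices. In [4,5] it is
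shown that a $3\times3$ algorithm of length $\leq23$ cannot be
invariant under $S_4\times S_3$, where $S_4$ is the irreducible group
of rotations of the cube, acting by conjugation. The proof classifies
the short orbits by their stabilizers. Further restrictions in the
$3\times3$ case are found in [6], and algorithms of length $23$ with
smaller groups in [7]. For general $n$ there is an algorithm of length
$n^3-n+1$ invariant under $S_{n+1}$ in its $n$-dimensional irreducible
representation [3,8], and [8, \S4] asks for other families of highly
symmetric algorithms.

We take up the question for irreducible groups that are quasisimple or
symmetric, and {\em large} in the sense that
$\ln|G|/\ln n\to\infty$. Then, as in [4], every member of a short
invariant algorithm has a large stabilizer.

We give the definitions. All spaces and modules are complex and of
finite dimension, and all groups are finite unless they are explicitly
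Lie groups. For spaces $U,V,W$ put
$$ \langle U,V,W\rangle=\sum_{i,j,k}e_{ij}\otimes e_{jk}\otimes e_{ki}
\in\Hom(V,U)\otimes\Hom(W,V)\otimes\Hom(U,W), $$
where $e_{ij}$ are matrix units. We also write
$\langle a,b,c\rangle$ for $\langle\CC^a,\CC^b,\CC^c\rangle$. An
{\em algorithm}, or {\em decomposition}, of length $l$ for a tensor
$t$ is a family of $l$ decomposable tensors $x\otimes y\otimes z$ with
sum $t$. The least length is the rank $\rk t$. If a group $G$ acts on
the three factors and fixes $t$, then $\rk_Gt$ is the least length of
a decomposition whose members are permuted by $G$. For a $G$-module
$V$ put
$$ r_G(V)=\rk_G\langle V,V,V\rangle. $$
Here $g$ takes $x\otimes y\otimes z$ to
$gxg^{-1}\otimes gyg^{-1}\otimes gzg^{-1}$.

Our first result is that large irreducible groups of Lie type admit no
fast algorithms.
\smallskip

{\bf Theorem 1.} {\em For every $\varepsilon>0$ there is $C$ with the
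following property. Let $G$ be a finite quasisimple group of Lie type
and $V$ an irreducible $G$-module of dimension $n$. If $|G|\geq n^C$,
then $r_G(V)\geq n^{3-\varepsilon}$.}
\smallskip

For symmetric groups the answer depends on the module. For real
$a,b,c\geq0$ let
$$ \omega(a,b,c)=\lim_{x\to\infty}\frac1x\ln\rk\langle\lceil e^{ax}\rceil,
\lceil e^{bx}\rceil,\lceil e^{cx}\rceil\rangle \eqno(1) $$
be the exponent of rectangular matrix multiplication [9], and let
$\omega=\omega(1,1,1)$. We have $\omega<2.38$ by [10], and
$\omega\leq9/4$ by the recent preprint [11].

Let $\lambda$ be a Young diagram with $N$ cells and $S^\lambda$ the
corresponding irreducible $S_N$-module. Give the cell $c$ in row $i$
and column $j$ the {\em weight} $w(c)=\ln\min(i,j)$, and put
$$ E(\lambda)=\sum_cw(c),\qquad \Omega(\lambda)=\max_{\sigma,\tau}
\sum_c\omega\bigl(w(c),w(\sigma c),w(\tau c)\bigr), $$
where $\sigma$ and $\tau$ run over the permutations of the cells. The
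main result is the following.
\smallskip

{\bf Theorem 2.} {\em Let $\lambda$ run over a sequence of diagrams
with $N\to\infty$ cells and $n=\dim S^\lambda>1$. Put
$r(\lambda)=r_{S_N}(S^\lambda)$.

1) If $\ln n=o(N)$, then $r(\lambda)=n^{3+o(1)}$.

2) If $(\ln n)/N\to\infty$, then
$r(\lambda)\leq n^{\Omega(\lambda)/E(\lambda)+o(1)}$.

3) If $(\ln n)/N\to\infty$ and $\ln n=o(\ln N!)$, then
$$ r(\lambda)=n^{\Omega(\lambda)/E(\lambda)+o(1)}. $$}

Section 8 transfers this theorem to the alternating groups and their
double covers. Although the function $\omega(a,b,c)$ is not known, the
formula has explicit consequences.
\smallskip

{\bf Corollary 3.} {\em 1) Under the hypotheses of Theorem 2.3), let
$\theta$ be the fraction of $E(\lambda)$ carried by the
$\lfloor N/3\rfloor$ lightest cells. Then
$$ n^{3-3\theta-o(1)}\leq r(\lambda)\leq n^{3-3(3-\omega)\theta+o(1)}. $$
In particular, $r(\lambda)=n^{3+o(1)}$ if and only if $\theta\to0$.

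2) Fix $0<p\leq1$, and let $m\to\infty$, $m=N^{o(1)}$. Take a
rectangle with $m$ rows of length $\lfloor pN/m\rfloor$, and lengthen
its first row to obtain a diagram $\lambda$ with $N$ cells. Then
$$ \log_nr(\lambda)\longrightarrow 3-(3-\omega)\max(0,\,3-2/p). $$
Thus every exponent in $[\omega,3]$ occurs for large irreducible
groups.

3) If $n=(N!)^{1/2-o(1)}$, which holds for almost all $\lambda$ in the
Plancherel measure, then $r(\lambda)=n^{\omega+o(1)}$.}
\smallskip

For large irreducible symmetric and alternating groups, the range in
which we do not determine the exponent is $\ln n\asymp N$. A new
obstruction appears there.
\smallskip

{\bf Theorem 4.} {\em Fix $m\geq2$, let $N\to\infty$ through multiples
of $m$, and let $\lambda$ be the rectangle with $m$ rows and $N$
cells, so that $n=m^{N-o(N)}$. Then
$$ r_{S_N}\bigl((\CC^m)^{\otimes N}\bigr)\geq r(\lambda)\geq
(2m^2-m)^{N-o(N)}. $$}

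So rectangles of slowly growing height have exponent $\omega$, while
those of height $2$ and $3$ have exponents at least $\log_26>2.58$ and
$\log_315>2.46$. The same bounds hold for all algorithms for matrices
of size $2^N$ or $3^N$ that are, like the recursive algorithms of
Strassen and Laderman, invariant under permuting the $N$ levels of
recursion.

We use several ideas from earlier work. Proposition 7 extends the
argument of [6, \S6], which excludes symmetries acting on only one of
the three spaces. Section 3 uses the rank of a representation in the
sense of Gurevich and Howe [12]; estimates of the dimension by such
invariants appear in [12,13], and we prove the version we need. The
passage from a stabilizer to a product of alternating groups is
parallel to the method of supports for symmetric circuits [14]. The
small dimension of spaces of symmetric tensors was used to bound ranks
by Kaski and Micha\l ek [15]. Theorem 4 rests on the flattenings of
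Landsberg and Ottaviani [16]. The barrier for groups of Lie type in
[17] concerns a different use of groups, namely embeddings into group
algebras.

{\bf Remark.} The group of [4] also contains $B\cong S_3$, which
permutes the three factors, with transposition. Since $S^\lambda$ is
real orthogonal, $B$ commutes with $S_N$. Requiring invariance under
$S_N\times B$ multiplies $r(\lambda)$ by at most $6$, so the results
are the same for this group.
\smallskip

{\bf 2. Some properties of invariant decompositions.} A module is
{\em monomial} if it has a basis that the group permutes up to
scalars. We write $V^K$ for the space of $K$-fixed vectors.
\smallskip

{\bf Lemma 5.} {\em 1) If $H\leq G$, then
$\rk_Ht\leq\rk_Gt\leq|G:H|\rk_Ht$.

2) The number $\rk_G\langle U,V,W\rangle$ does not increase when
$U,V,W$ are replaced by submodules. It does not change when they are
multiplied by arbitrary linear characters of $G$.

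3) $r_G(V\otimes V')\leq r_G(V)\,r_G(V')$.

4) If $V$ is monomial, then $r_G(V)\leq(\dim V)^3$.}
\smallskip

{\bf Proof.} For 1), average a decomposition over coset
representatives. For 2), apply equivariant projections to it; the
characters cancel in the product of the three factors. For 3), take
the tensor product of two decompositions. For 4), take the standard
decomposition in a monomial basis. \eop

The next facts are standard, cf.\ [9].
\smallskip

{\bf Lemma 6.} {\em The function $\omega(a,b,c)$ is homogeneous of
degree $1$, and is monotone and $1$-Lipschitz in each argument. It
satisfies
$$ a+b+c-\min(a,b,c)\leq\omega(a,b,c)\leq a+b+c-(3-\omega)\min(a,b,c).
\eqno(2) $$
For each $\varepsilon>0$ there is $C_\varepsilon$ such that for all
positive integers $a,b,c$
$$ 0\leq\ln\rk\langle a,b,c\rangle-\omega(\ln a,\ln b,\ln c)\leq
\varepsilon\ln(abc)+C_\varepsilon. \eqno(3) $$}

{\bf Proof.} The rank of $\langle a,b,c\rangle$ is monotone and
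submultiplicative, and lies between $\max(ab,bc,ca)$ and $abc$. This
gives everything except the second inequality in (3). For the same
reasons the functions of $(a,b,c)$ under the limit in (1) are
$1$-Lipschitz up to an additive error $O(1/x)$. So they converge
uniformly on the triangle $a+b+c=1$, which gives that inequality. \eop

If a group acts on only one of the three spaces, and without
multiplicities, then nothing is better than the standard algorithm. We
need this also for summands that are not quite decomposable. Say that
a tensor has {\em width} $\leq s$ if it lies in a product
$A'\otimes B'\otimes C'$ of subspaces of dimension $\leq s$.
\smallskip

{\bf Proposition 7.} {\em Let $U$ be a multiplicity-free $K$-module,
and let $K$ act trivially on $V$ and $W$. Suppose that
$\langle U,V,W\rangle$ is the sum of a $K$-invariant family of $l$
tensors of width $\leq s$. Then
$$ s^2l\geq\dim U\,\dim V\,\dim W. $$}

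{\bf Proof.} Denote the three factors by $A=U\otimes V^\ast$,
$B=V\otimes W^\ast$ and $C=W\otimes U^\ast$. Since $K$ acts trivially
on $B$, all members of an orbit ${\mathcal O}$ lie in
$A\otimes B'\otimes C$ for a single subspace $B'$ of dimension
$\leq s$. Expand their sum in a basis of $B'$. The coefficients are
$K$-invariant elements of $A\otimes C$ of matrix rank
$\leq s|{\mathcal O}|$. Summing over the orbits, we get
$$ \langle U,V,W\rangle=\sum_iy_i\otimes\mu_i,\qquad y_i\in B,\quad
\mu_i\in(A\otimes C)^K,\quad \sum_i\rk\mu_i\leq s^2l. $$
By Schur's lemma $\mu_i=\sum_\pi{\rm id}_\pi\otimes\mu_{i\pi}$, where
$\pi$ runs over the irreducible summands of $U$ and
$\mu_{i\pi}\in V^\ast\otimes W$. Hence
$\rk\mu_i=\sum_\pi\dim\pi\cdot\rk\mu_{i\pi}$.

For each $\pi$ the sum $\sum_iy_i\otimes\mu_{i\pi}$ is the canonical
element of $B\otimes B^\ast$. So at least $\dim V\dim W$ of the
$\mu_{i\pi}$ are nonzero. Multiply by $\dim\pi$ and sum over $\pi$.
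\eop

In particular, if $K\leq G$ and $U$ is a multiplicity-free
$K$-submodule of a $G$-module $V$, then
$$ r_G(V)\geq\dim U\cdot(\dim V^K)^2. \eqno(4) $$

{\bf 3. Groups of Lie type.} In this section we prove Theorem 1. It
suffices to show that $r_G(V)\geq n^{3-o(1)}$ along any sequence with
$n>1$ and $\ln n=o(\ln|G|)$. We shall find an abelian subgroup that
has $n^{1-o(1)}$ distinct characters on $V$ and yet fixes a subspace
of dimension $n^{1-o(1)}$.

A quasisimple group of Lie rank $l$ over ${\mathbb F}_q$ has order
$q^{O(l^2)}$. By [18] its nontrivial modules have dimension at least
$q^{cl}$, with an absolute constant $c>0$. So the rank tends to
infinity along our sequence. Passing to the universal cover, we may
assume that $G$ is a special linear, special unitary, symplectic or
spin group. From now on ${\mathbb F}_q$ is the field of scalars of its
natural module. Let $N$ be the dimension of that module in the linear
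case, and its Witt index otherwise. Then $N\to\infty$ and
$n=q^{o(N^2)}$. All estimates below are uniform in $q$.

We use the root subgroups $X_\alpha$ of $G$ and their commutator
relations, see [19]. The roots are the $e_i-e_j$ $(1\leq i\ne j\leq N)$
and, outside the linear case, also the $\pm(e_i+e_j)$ and possibly
multiples of the $e_i$. By $X_{e_i}$ we mean the group generated by
the root subgroups for the positive multiples of $e_i$. Put
$X_{ij}=X_{e_i-e_j}\cong{\mathbb F}_q$. For
$I\subseteq\{1,\ldots,N\}$ the $X_{ij}$ with $i,j\in I$ generate an
image $L_I$ of $SL(|I|,q)$, in which they are the groups of elementary
matrices.

For disjoint $I,J$ let $R_{I,J}$ be the product of the $X_{ij}$ with
$i\in I$, $j\in J$. This is the additive group of $I\times J$
matrices, and we identify its characters with such matrices too. The
groups $L_I$ and $L_J$ act on them by row and column operations,
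preserving the multiplicities in any module. Restriction of a
character to a smaller $R_{I',J'}$ corresponds to taking a submatrix.
Let $\rho$ be the greatest rank of a character of any $R_{I,J}$
occurring in $V$. As $V$ is nontrivial, $\rho\geq1$.

Let $k\leq\rho$ and $k<N/2$, and put
$K_k=R_{\{1,\ldots,k\},\{k+1,\ldots,N\}}$. A nonzero $k\times k$ minor
can be moved by a monomial matrix into the first $k$ rows and the last
$N-k$ columns. So a character of $K_k$ of rank $k$ occurs in $V$.
Since $SL(N-k,q)$ is transitive on such characters, all of them occur.
Their number is
$$ \prod_{i<k}(q^{N-k}-q^i)\geq\tfrac14q^{k(N-k)}. \eqno(5) $$
This number is at most $n=q^{o(N^2)}$. Taking
$k=\min(\rho,\lfloor N/3\rfloor)$ we conclude that $\rho=o(N)$.
\smallskip

{\bf Lemma 8.} {\em Let $F\subseteq V$ be invariant under $L_I$, where
$|I|\geq3$. Let $i\in I$ and $J\subseteq I\setminus\{i\}$, and put
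$Y=R_{\{i\},J}$ and $R=R_{\{i\},I\setminus\{i\}}$.

1) $\dim F^Y-\dim F^R\leq q^{-|J|}\dim F$.

2) If $|J|\leq|I|/2$, then $\dim F^Y\geq(q^{-\rho}-q^{-|J|})\dim F$.}
\smallskip

{\bf Proof.} 1) The nontrivial characters of $R$ are conjugate under
$L_{I\setminus\{i\}}$, so they have equal multiplicities in $F$. The
proportion of them that are trivial on $Y$ is at most $q^{-|J|}$.

2) We may assume that $m=|J|>\rho$. Choose $I'\subseteq I\setminus J$
of size $m$ containing $i$. Each character of $R_{I',J}$ in $F$ has
rank $\leq\rho$. In its $L_{I'}$-orbit, the proportion of matrices
with zero $i$th row is therefore at least
$(q^{m-\rho}-1)/(q^m-1)\geq q^{-\rho}-q^{-m}$. \eop

Let $Q_i$ be generated by the $X_\alpha$ with $(\alpha,e_i)>0$. It is
the unipotent radical of the stabilizer of the $i$th basis line. Let
$F_s$ be the common fixed space of $Q_1,\ldots,Q_s$ in $V$, with
$F_0=V$, and put $d_s=\dim F_s$. The space $F_s$ is invariant under
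$L_{\{s+1,\ldots,N\}}$.
\smallskip

{\bf Lemma 9.} {\em Far enough along the sequence,
$d_s\geq q^{-\rho s}n/32$ for all $s\leq s_0=N-4\rho-6$.}
\smallskip

{\bf Proof.} We first show that $d_1\geq q^{-\rho}n/2$. Let
$R=R_{\{1\},\{2,\ldots,N\}}$. By the two parts of Lemma 8,
$$ \dim V^R\geq(q^{-\rho}-2q^{-\lfloor N/2\rfloor})n. $$
In the linear case $Q_1=R$. In general, for distinct $t,u>1$ let
$G_{tu}$ be generated by the $X_\alpha$ with $\alpha$ in the span of
$e_t,e_u$. It normalizes $Q_1$. The conjugates $gRg^{-1}$, with $g$ in
the various $G_{tu}$, generate $Q_1$. Indeed, the reflection in
$e_t+e_u$ takes $X_{1u}$ to $X_{e_1+e_t}$, and the commutators of
$X_{1t}$ with $X_{e_t}$ give all of $X_{e_1}$ modulo $X_{e_1+e_t}$. At
most $\log_2|Q_1|=O(N\ln q)$ of these conjugates are needed.

An element $g\in G_{tu}$ centralizes $Y=R_{\{1\},J}$, where
$J=\{2,\ldots,N\}\setminus\{t,u\}$. So both $V^R$ and $gV^R$ lie in
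$V^Y$, with codimension $\leq q^{3-N}n$ by Lemma 8.1). Hence
$d_1\geq\dim V^R-O(N\ln q)\,q^{3-N}n$. As $\rho=o(N)$, this is at
least $q^{-\rho}n/2$.

Now let $1\leq s\leq s_0$ and
$m_s=\lfloor(N-s)/2\rfloor\geq2\rho+3$. Choose
$J\subseteq\{s+2,\ldots,N\}$ of size $m_s$ and put $Y=R_{\{s+1\},J}$.
By Lemma 8.2), $\dim F_s^Y\geq(q^{-\rho}-q^{-m_s})d_s$. Apply
Lemma 8.1) to $F_{s-1}$ and $I=\{s,\ldots,N\}$. It shows that the
vectors fixed by $X_{s+1,s}$ have codimension $\leq q^{-m_s}d_{s-1}$
in $F_{s-1}^Y$, and hence also in $F_s^Y$.

A vector of $F_s$ fixed by $X_{s+1,s}$ is fixed by $L_{\{s,s+1\}}$,
because $X_{s,s+1}\leq Q_s$. This group contains an element
conjugating $Q_s$ to $Q_{s+1}$, so the vector lies in $F_{s+1}$.
Therefore
$$ d_{s+1}\geq q^{-\rho}d_s-2q^{-m_s}d_{s-1}. $$
If $d_s\geq q^{-\rho}d_{s-1}/2$, it follows that
$$ d_{s+1}\geq q^{-\rho}d_s\,(1-2^{2\rho+2-m_s})\geq q^{-\rho}d_s/2. $$
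By induction this holds for all $s\leq s_0$. Each value of $m_s$
occurs at most twice, and $\prod_{j\geq1}(1-2^{-j})>1/4$. The lemma
follows. \eop

{\bf Proof of Theorem 1.} Let $P$ be the parabolic subgroup fixing the
span of the first $s_0$ basis vectors, and let
$P'=\langle Q_1,\ldots,Q_{s_0}\rangle\leq P$. The group $P'$ contains
the unipotent radical of $P$ and $L_{\{1,\ldots,s_0\}}$. Since
$N-s_0=O(\rho)$, we have $|P:P'|\leq q^{O(\rho^2)}$.

There are at most $2(N+1)^2$ double cosets $PgP$. Indeed, by the
Bruhat decomposition they correspond to orbits of the Weyl group of
$P$ on signed $s_0$-subsets of $\{1,\ldots,N\}$ (unsigned in the
linear case). At most two orbits have given numbers of positive and of
negative elements in $\{1,\ldots,s_0\}$.

As $V$ is irreducible, $d_{s_0}$ is its multiplicity in the
permutation module on $G/P'$. Thus
$$ d_{s_0}^2\leq|P'\backslash G/P'|\leq2(N+1)^2|P:P'|^2, $$
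and Lemma 9 gives $n\leq Nq^{\rho N+O(\rho^2)}$.

Take $K=K_\rho$. By (5), $V$ has a multiplicity-free $K$-submodule of
dimension at least $q^{\rho(N-\rho)}/4\geq nN^{-1}q^{-O(\rho^2)}$.
Also $V^K\supseteq F_\rho$, so $\dim V^K\geq q^{-\rho^2}n/32$. By (4),
$$ r_G(V)\geq n^3N^{-1}q^{-O(\rho^2)}. $$
This is $n^{3-o(1)}$, because $n\geq q^{\rho(N-\rho)}/4$ and
$1\leq\rho=o(N)$. \eop

{\bf 4. Beginning of the proof of Theorem 2.} Here we prove parts 2)
and 1). We use the hook formula and the branching and Pieri rules
[20]. Write $E=E(\lambda)$ and $\Omega=\Omega(\lambda)$.

Give the cell $(i,j)$ the {\em colour} $(t,+)$ if $j\geq i$ and
$(t,-)$ if $j<i$, where $t=\lfloor\log_2\min(i,j)\rfloor$. A {\em
colouring} is a map $f$ from $\{1,\ldots,N\}$ to the colours that uses
each colour as often as it occurs in $\lambda$. Let $\nu$ be the
number of colourings. Put $m_f(i)=2^t$ if $f(i)=(t,\pm)$. The
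stabilizer $\Gamma_f\leq S_N$ of $f$ acts on
$$ M_f=\bigotimes_{i=1}^N\CC^{m_f(i)} $$
by permuting the factors. We multiply this action by the sign of the
permutation induced on the points whose colour has a minus. Note that
$\dim M_f\leq e^E$. Each weight differs from the corresponding
$t\ln2$ by less than $\ln2$, so
$$ \Omega=\max_{f_1,f_2,f_3}\sum_{i=1}^N\omega\bigl(\ln m_{f_1}(i),
\ln m_{f_2}(i),\ln m_{f_3}(i)\bigr)+O(N). \eqno(6) $$

{\bf Lemma 10.} {\em 1) $S^\lambda$ is a submodule of the monomial
module induced from $M_f$ to $S_N$.

2) For each $\varepsilon>0$ there is $C_\varepsilon$, independent of
$\lambda$, such that $\ln\nu\leq\varepsilon E+C_\varepsilon N$.

3) $E-2N\leq\ln n\leq E+\ln\nu$.}
\smallskip

{\bf Proof.} 1) Let the $i$th arm consist of the cells $(i,j)$ with
$j\geq i$, and the $i$th leg of the cells $(j,i)$ with $j>i$. Build
$\lambda$ by adding the first arm, the first leg, the second arm, and
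so on. By Pieri's rules, $S^\lambda$ occurs in the module induced from
the trivial characters of the symmetric groups of the arms and the
sign characters of those of the legs. A colour class $(t,\pm)$ is a
union of at most $2^t$ arms or at most $2^t$ legs. It remains to note
that the permutation module of $S_k$ on the cosets of a Young subgroup
with at most $2^t$ parts is a summand of $(\CC^{2^t})^{\otimes k}$.

2) The number $(\ln\nu)/N$ is at most the entropy of the colour of a
random cell. The mean of $t$ is at most $2E/N$, and a distribution on
the nonnegative integers with mean $u$ has entropy at most
$1+\ln(1+u)$. So $\ln\nu\leq N(2+\ln(1+2E/N))$.

3) The upper bound follows from 1). The hook of the cell $(i,j)$ has
length at most $N/i+N/j\leq2N/\min(i,j)$. Hence
$n\geq N!\,e^E/(2N)^N\geq e^{E-2N}$. \eop

Thus $(\ln n)/N\to\infty$ if and only if $E/N\to\infty$, and in that
case
$$ \ln n=(1+o(1))E,\qquad \ln\nu=o(E). \eqno(7) $$

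{\bf Proof of Theorem 2.2).} The induced module is $M=\bigoplus_fM_f$,
and
$$ \langle M,M,M\rangle=\sum_{f_1,f_2,f_3}\langle M_{f_1},M_{f_2},
M_{f_3}\rangle=\sum_{f_1,f_2,f_3}\ \bigotimes_{i=1}^N
\langle m_{f_1}(i),m_{f_2}(i),m_{f_3}(i)\rangle. $$
Fix a shortest decomposition of each tensor $\langle a,b,c\rangle$.
For a triple of colourings, take the product of these decompositions
over $i$. It is invariant under the stabilizer of the triple, since
the sign characters cancel. Do this for one triple from each
$S_N$-orbit and translate the result to the other triples. We obtain
an invariant decomposition of $\langle M,M,M\rangle$. By (3) and (6)
the logarithm of its length is at most
$3\ln\nu+\Omega+3\varepsilon E+O_\varepsilon(N)$. Now use Lemma 5.2)
and (7). \eop

{\bf Proof of Theorem 2.1).} Write $n_\mu=\dim S^\mu$. If $\mu$ has
$k\leq a$ cells and $(a,\mu)$ is obtained by putting a row of length
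$a$ on top of it, then
$$ \binom akn_\mu\leq n_{(a,\mu)}\leq\binom{a+k}kn_\mu. \eqno(8) $$
For the lower bound, count the standard tableaux having $1,\ldots,k$
in the first row. For the upper bound, choose the entries of the first
row arbitrarily.

Transposing $\lambda$ multiplies $S^\lambda$ by the sign, so assume
that the first row is at least as long as the first column. Write
$\lambda=(N-k,\mu)$, where $k\geq1$. All hooks have length
$\leq2(N-k)$, so the hook formula and $\ln n=o(N)$ give $N-k\geq N/6$
for large $N$. Deleting cells of $\mu$ and using (8), we get
$n\geq2^{\min(k,\lfloor N/12\rfloor)}$. Hence $k=o(N)$. Then
$n\geq(N/k-1)^k$ by (8), so $k=o(\ln n)$.

Let $a=\lfloor N/2\rfloor$ and $K=S_a$. The restriction of $S^\lambda$
to $K$ contains $S^{(a-k,\mu)}$. By Pieri's rule the space of
$K$-fixed vectors, as an $S_{N-a}$-module, contains $S^{(N-a-k,\mu)}$.
For large $N$ both modules have dimension at least
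$$ \binom{a-k}kn_\mu\geq3^{-k}\binom Nkn_\mu\geq3^{-k}n. \eqno(9) $$
By (4), $r(\lambda)\geq27^{-k}n^3=n^{3-o(1)}$.

By Lemma 10, $S^\mu$ embeds in a monomial $S_k$-module of dimension at
most $n_\mu^{1+\varepsilon}e^{O_\varepsilon(k)}$. Induce this module
from $S_{N-k}\times S_k$, the first factor acting trivially. The
result is monomial and contains $S^\lambda$. By (9),
$\binom Nkn_\mu\leq3^kn$, so its dimension is at most
$n^{1+\varepsilon+o(1)}$. Lemma 5.4) gives
$r(\lambda)\leq n^{3+o(1)}$. \eop

{\bf 5. The stabilizers of decomposable tensors.} For the remaining
lower bounds we describe the short orbits of a symmetric group on the
decomposable tensors in a tensor power.

Let $I$ be a set of at most $N$ points, $S(I)$ its symmetric group,
and $H\leq S(I)$. Join two points if some $3$-cycle in $H$ moves both.
The connected components will be called the {\em blocks} of $H$. They
are permuted by $H$, and $H$ contains the alternating group
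$\Alt(\Delta)$ of each block $\Delta$. A block is {\em large} if it
has more than $\sqrt N$ points. Let $k(H)$ be the number of points
outside the large blocks.

Suppose that $H\leq G=\prod_jS(I_j)$, where the $I_j$ form a partition
of $I$. Each block lies in one $I_j$. Denote by $\widehat H$ the
subgroup of all elements of $G$ that map every large block of $H$ to
itself.
\smallskip

{\bf Lemma 11.} {\em 1) $|S(I):H|\geq N^{k(H)/4}e^{-N}$.

2) $|G:\widehat H|\leq\lfloor\sqrt N\rfloor!\,|G:H|$.}
\smallskip

{\bf Proof.} 1) We adapt Bochert's argument [21, \S3.3]. Let $Z$ be
the set of the $k=k(H)$ points outside the large blocks. Label them
with $\lfloor\sqrt N\rfloor$ labels, so that the points of any one
block get different labels. Let $Y\leq S(Z)$ be the group preserving
the labels. Then $H\cap Y$ contains no $3$-cycle.

Choose $Z'\subseteq Z$ of the greatest size $z$ such that
$H\cap Y\cap S(Z')=1$. We claim that $z\geq k/2$. Otherwise some
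$g\ne1$ in $H\cap Y$ is supported in $Z\setminus Z'$. Let $i$ be a
point moved by $g$. Some $h\ne1$ in $H\cap Y$ is supported in
$Z'\cup\{i\}$, and it must move $i$. The supports of $g$ and $h$ meet
in exactly one point, so $[g,h]$ is a $3$-cycle, a contradiction.

The group $Y\cap S(Z')$ meets $H$ trivially, so its order is at most
$|S(I):H|$. This order is at least $z!\,N^{-z/2}$. Since
$N^z/z!\leq e^N$, it is at least $N^{z/2}e^{-N}$.

2) There are at most $\lfloor\sqrt N\rfloor$ large blocks, so
$|H:H\cap\widehat H|\leq\lfloor\sqrt N\rfloor!$. \eop

For each $j$ take spaces $A_j,B_j,C_j$ of dimension $\leq D$, with
fixed bases. Put ${\bf A}=\bigotimes_jA_j^{\otimes I_j}$, and define
${\bf B}$ and ${\bf C}$ similarly. The group $G$ acts on them by
permuting the factors. Call a decomposable tensor
$$ \Bigl(\bigotimes_{i\in I}a_i\Bigr)\otimes\Bigl(\bigotimes_{i\in I}b_i
\Bigr)\otimes\Bigl(\bigotimes_{i\in I}c_i\Bigr)\in
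{\bf A}\otimes{\bf B}\otimes{\bf C} $$
{\em $H$-regular} if the triple $(a_i,b_i,c_i)$ is constant on each
large block of $H$ and consists of basis vectors at all other points.
\smallskip

{\bf Lemma 12.} {\em Let $\sqrt N\geq\max(4,D)$. The span of the
$H$-regular tensors has the form
${\bf A}_H\otimes{\bf B}_H\otimes{\bf C}_H$, where each factor has
dimension at most $(N+1)^{D\sqrt N}D^{k(H)}$.

Let $G$ act trivially on spaces $A_0,B_0,C_0$. If $H$ fixes a nonzero
tensor $x\otimes y\otimes z$ with $x\in A_0\otimes{\bf A}$,
$y\in B_0\otimes{\bf B}$, $z\in C_0\otimes{\bf C}$, then
$x\in A_0\otimes{\bf A}_H$, $y\in B_0\otimes{\bf B}_H$,
$z\in C_0\otimes{\bf C}_H$.}
\smallskip

{\bf Proof.} Let ${\bf A}_H$ consist of the tensors symmetric on each
large block, and similarly for ${\bf B}_H$ and ${\bf C}_H$. The
symmetric tensors on a block $\Delta$ are spanned by the powers
$a^{\otimes\Delta}$ and form a space of dimension $\leq(N+1)^D$. This
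gives the first statement.

The vectors $x,y,z$ are semiinvariants of $H$. For a large block
$\Delta$ the group $\Alt(\Delta)$ is perfect, so it fixes them. Its
invariants in $A_j^{\otimes\Delta}$ are the sums of a symmetric and a
skew-symmetric tensor. The latter is zero, since $|\Delta|>D$. \eop

{\bf 6. A lower bound for products.} The rank of a product of tensors
can be much smaller than the product of their ranks. For instance,
$\langle m,m,m\rangle$ is the product of three tensors of rank $m$. We
show that this saving disappears when each factor carries its own
large symmetric group.

Consider a sequence of the following data, with $N\to\infty$. There
are numbers $E\geq N$ and $D=N^{o(1)}$. A set $I$ of at most $N$
points is partitioned into at most $D$ parts $I_j$, and
$G=\prod_jS(I_j)$ has index $e^{O(E)}$ in $S(I)$. For each $j$ there
are three nonzero $S(I_j)$-modules $X_j^1,X_j^2,X_j^3$, each embedded
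in some $(\CC^m)^{\otimes I_j}$ with $m^2\leq D$. Put
$t_j=\langle X_j^1,X_j^2,X_j^3\rangle$. Finally, a group $K$ acts
irreducibly on a space $U$ and trivially on spaces $V,W$.
\smallskip

{\bf Proposition 13.} {\em Suppose that
$\langle U,V,W\rangle\otimes\bigotimes_jt_j$ has a
$(K\times G)$-invariant decomposition of length $l\leq e^{O(E)}$. Then
$$ l\geq e^{-o(E)}\dim U\,\dim V\,\dim W\,\prod_j\rk t_j. $$}

{\bf Proof.} We may take a shortest such decomposition, so that its
members are nonzero and distinct. Using invariant complements, embed
the three factors of $t_j$ equivariantly in $A_j^{\otimes I_j}$,
$B_j^{\otimes I_j}$, $C_j^{\otimes I_j}$, where $A_j,B_j,C_j$ are
matrix spaces of dimension $\leq D$. This does not change $\rk t_j$.
Let $A_0,B_0,C_0$ be the three factors of $\langle U,V,W\rangle$.

First we construct a functional that vanishes on the short orbits. The
$S(I_j)$-invariants in $(A_j\otimes B_j\otimes C_j)^{\otimes I_j}$
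form a space of dimension at most $d=(N+1)^{D^3}$. An element of the
span of the invariants of rank $<d^{-1}\rk t_j$ is a combination of at
most $d$ of them. So this span does not contain $t_j$. Hence there is
an $S(I_j)$-invariant linear functional $\varphi_j$ that vanishes on
this span and has $\varphi_j(t_j)=1$. Put
$\varphi=\bigotimes_j\varphi_j$. Contraction with $\varphi$ is a map
$$ \Phi\colon(A_0\otimes{\bf A})\otimes(B_0\otimes{\bf B})\otimes
(C_0\otimes{\bf C})\longrightarrow A_0\otimes B_0\otimes C_0. $$
It is constant on $G$-orbits, commutes with $K$, and takes our tensor
to $\langle U,V,W\rangle$.

Let $v$ be a member of the decomposition and $H$ its stabilizer in
$G$. Since $|G:H|\leq l$, Lemma 11.1) gives $k(H)=O(E/\ln N)$. Thus
$D^{k(H)}=e^{o(E)}$, uniformly in $v$. By Lemma 12 the three factors
of $v$ lie in $A_0\otimes{\bf A}_H$, $B_0\otimes{\bf B}_H$ and
$C_0\otimes{\bf C}_H$. An element of $A_0\otimes{\bf A}_H$ involves a
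subspace of $A_0$ of dimension at most $\dim{\bf A}_H$. Therefore
$\Phi(v)$ has width $e^{o(E)}$.

Suppose that $\Phi(v)\ne0$. Then $\varphi(u)\ne0$ for some $H$-regular
tensor $u=\bigotimes_ju_j$. The average of $u_j$ over $S(I_j)$ is not
annihilated by $\varphi_j$, so it has rank $\geq d^{-1}\rk t_j$. As
$u_j$ is decomposable, its orbit has at least that many elements. On
the other hand, the product over $j$ of the lengths of these orbits is
at most $|G:\widehat H|\,D^{3k(H)}$: choose the places of the large
blocks, and then the basis vectors at the other places. By
Lemma 11.2),
$$ |G:H|\geq\frac{\prod_j\rk t_j}{d^D\,\lfloor\sqrt N\rfloor!\,D^{3k(H)}}
\geq e^{-o(E)}\prod_j\rk t_j. $$

Consequently $\Phi$ is nonzero on at most
$l\,e^{o(E)}/\prod_j\rk t_j$ of the $G$-orbits in the decomposition.
The images of the sums of these orbits form a $K$-invariant family of
tensors of width $e^{o(E)}$, with sum $\langle U,V,W\rangle$. Apply
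Proposition 7. \eop

{\bf 7. End of the proof of Theorem 2.} Assume the hypotheses of
part 3). Then (7) holds, $E/N\to\infty$ and $E=o(N\ln N)$. We have to
show that $\ln r(\lambda)\geq\Omega-o(E)$.

Take colourings $f_1,f_2,f_3$ attaining the maximum in (6), and put
$w_a(i)=\ln m_{f_a}(i)$. Proposition 13 requires tensor factors of
dimension $N^{o(1)}$. A few heavy points may violate this and still
carry much of the weight. They will supply the factor
$\langle U,V,W\rangle$.

Put $h=\sqrt{(E/N)\ln N}$, so that $E/N=o(h)$ and $h=o(\ln N)$. Let
$P$ be the set of points where $w_1+w_2+w_3>h$. Then
$|P|\leq3E/h=o(N)$. Let $Q$ consist of $|P|$ points outside $P$ with
the smallest values of $w_1+w_2+w_3$. The sum of these values is at
most $3E|P|/(N-|P|)=o(E)$. Let $I$ be the complement of $P\cup Q$.

Now exchange the values of $f_1$ on $P$ with its values on $Q$,
keeping the notation $f_1$ and $w_1$. Since $\omega(a,b,c)\leq a+b+c$,
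after the exchange we have
$$ \Omega\leq\sum_Qw_1+\sum_P(w_2+w_3)+\sum_I\omega(w_1,w_2,w_3)+o(E),
\eqno(10) $$
$$ \sum_Q(w_2+w_3)=o(E). \eqno(11) $$

Let $\Gamma\leq S_N$ be the group preserving $P$, $Q$ and the three
colourings. Its index is at most $3^N\nu^3=e^{o(E)}$. We have
$\Gamma=\Gamma_P\times\Gamma_Q\times G$, where $G=\prod_jS(I_j)$ and
the $I_j$ are the classes of points of $I$ with the same triple of
colours. There are $O(\ln^3N)$ such classes, and $|S(I):G|\leq\nu^3$.

Let $a\in\{1,2,3\}$. By Lemma 10.1) and Frobenius reciprocity, some
irreducible $\Gamma$-module
$$ X^a=X_P^a\otimes X_Q^a\otimes\bigotimes_jX_j^a $$
embeds both in $S^\lambda$ and in $M_{f_a}$. Each factor embeds in the
corresponding factor of $M_{f_a}$. So the differences
$$ \sum_Pw_a-\ln\dim X_P^a,\qquad\sum_Qw_a-\ln\dim X_Q^a,\qquad
\sum_{I_j}w_a-\ln\dim X_j^a \eqno(12) $$
are nonnegative. Also $S^\lambda$ occurs in the module induced from
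$X^a$, whence $\dim X^a\geq n/|S_N:\Gamma|=e^{E-o(E)}$. Thus the sum
of all the differences (12) is $o(E)$.

For $a=2,3$ the $\Gamma_Q$-module $X_Q^a$ is a quotient of a monomial
module, whose dimension is $e^{o(E)}$ by (11). The image of a suitable
basis vector spans a line $\ell_a\subseteq X_Q^a$ whose stabilizer has
index $e^{o(E)}$. Let $K\leq\Gamma_Q$ be the stabilizer of both
$\ell_2$ and $\ell_3$, and let $U$ be an irreducible $K$-submodule of
$X_Q^1$. By Frobenius reciprocity again,
$\dim U\geq e^{-o(E)}\dim X_Q^1$. Choose any line
$\ell_1\subseteq X_P^1$. We obtain three $(K\times G)$-submodules of
$S^\lambda$:
$$ \ell_1\otimes U\otimes\bigotimes_jX_j^1,\qquad
X_P^2\otimes\ell_2\otimes\bigotimes_jX_j^2,\qquad
X_P^3\otimes\ell_3\otimes\bigotimes_jX_j^3. $$

Multiply them by linear characters, so as to remove the action of $K$
on $\ell_2,\ell_3$ and the signs in the $M_{f_a}$. On $I$ all
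$m_{f_a}(i)$ are at most $e^h=N^{o(1)}$. So we are in the situation of
Section 6, with $V=X_P^2$ and $W=X_P^3$. By Lemma 5 the tensor
considered there has an invariant decomposition of length
$\leq r(\lambda)$, and $r(\lambda)\leq e^{O(E)}$ by part 2).
Proposition 13 and (3) give
\begin{align*}
\ln r(\lambda)\geq{}&\ln\dim X_Q^1+\ln\dim X_P^2+\ln\dim X_P^3\\
&+\sum_j\omega(\ln\dim X_j^1,\ln\dim X_j^2,\ln\dim X_j^3)-o(E).
\end{align*}
Replace each logarithm on the right by the corresponding sum of
weights in (12). By the Lipschitz property this changes the right-hand
side by $o(E)$. The $w_a$ are constant on $I_j$, so by homogeneity the
$j$th term becomes $\sum_{I_j}\omega(w_1,w_2,w_3)$. Now (10) gives
$\ln r(\lambda)\geq\Omega-o(E)$, and Theorem 2 is proved. \eop

{\bf Proof of Corollary 3.} 1) Consider
$\sum_c\min(w(c),w(\sigma c),w(\tau c))$. A cell can supply the
minimum at most three times, so this sum is at least $3\theta E$. We
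can choose $\sigma,\tau$ so that all but at most two of the triples
contain exactly one entry from the $\lfloor N/3\rfloor$ lightest
cells. Then the sum is at most $3\theta E+2\ln N$. It remains to
use~(2).

2) The cells added to the first row have weight $0$. On the rectangle
the weights are at most $\ln m$, and their mean is $\ln m-O(1)$.
Replacing them all by $\ln m$ changes $E$ and $\Omega$ by $O(N)$. Thus
$E=pN\ln m+O(N)$, and Theorem 2.3) applies. We have $\omega(1,0,0)=1$
and $\omega(1,1,0)=2$. So the maximum is attained when the number of
triples lying entirely in the rectangle is least, and the least number
is $\max(0,3p-2)N+O(m)$. Hence
$$ \Omega=\bigl(3p-(3-\omega)\max(0,3p-2)\bigr)N\ln m+O(N). $$

3) All weights are at most $\frac12\ln N$, so
$\Omega\leq\frac\omega2N\ln N=(\omega+o(1))\ln n$. Use Theorem 2.2),
(7), and the inequality $\rk\langle n,n,n\rangle\geq n^\omega$. The
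assertion about the Plancherel measure holds because $\lambda$ has
measure $n^2/N!$ and there are $e^{O(\sqrt N)}$ diagrams. \eop

{\bf 8. Alternating groups and their covers.} For $N\geq8$ the
universal cover of $A_N$ is its preimage $G$ in the spin group. Let
$N'$ be the even one of $N,N+1$. The complex Clifford algebra on $N'$
generators is the algebra of operators on a space $\Sigma$ of
dimension $2^{N'/2}$. The group $G$ acts on $\Sigma$, and its central
involution acts as $-1$.

Let $V$ be an irreducible $G$-module of dimension $n>1$. Put $V'=V$ if
the centre acts trivially on $V$, and $V'=V\otimes\Sigma$ otherwise.
Then $V'$ is an $A_N$-module. Choose any $\lambda$ such that
$S^\lambda$ and $V'$ have a common irreducible $A_N$-constituent $X$.
\smallskip

{\bf Proposition 14.} {\em The three statements of Theorem 2 hold with
$r_G(V)$ in place of $r(\lambda)$ and with $n=\dim V$.}
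\smallskip

{\bf Proof.} Conjugation by $G$ permutes the monomials of the Clifford
algebra up to sign. Expanding $\langle\Sigma,\Sigma,\Sigma\rangle$ in
this basis, we get $r_G(\Sigma)\leq8^{N'}$. Transposition gives the
same bound for $\Sigma^\ast$.

Let $Z$ be the permutation module on $A_N/A_{N-2}$, so that
$r_G(Z)\leq N^6$. The restriction of $S^\lambda$ to $A_N$ is either
$X$, or the sum of $X$ and its nonisomorphic conjugate under the
transposition $(N-1,N)$. These two modules are isomorphic over
$A_{N-2}$. In both cases, therefore, $S^\lambda$ embeds in
$X\otimes Z$.

It follows that $S^\lambda$ embeds in $V\otimes Z$ or in
$V\otimes\Sigma\otimes Z$, and that $V$ embeds in $S^\lambda$ or in
$S^\lambda\otimes\Sigma^\ast$. By Lemma 5,
$$ \ln n=\ln\dim S^\lambda+O(N),\qquad \ln r_G(V)=\ln r(\lambda)+O(N). $$
This proves statements 2) and 3).

Let $\ln n=o(N)$. By Schur's theorem [22] a faithful $G$-module has
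dimension at least $2^{\lfloor N/2\rfloor-1}$, so $V=X$ and
$\dim S^\lambda\leq2n$. We saw in Section 4 that $\lambda$ then has a
row or a column of length $N-o(N)$. So $\lambda$ is not
self-conjugate, $V=S^\lambda$, and
$r_G(V)\leq r(\lambda)\leq2r_G(V)$. \eop

{\bf 9. Rectangles of bounded height.} In this section we prove
Theorem 4. By Schur--Weyl duality [20], $V=S^\lambda$ is the space of
$SU(m)$-invariants in $(\CC^m)^{\otimes N}$. This gives the first
inequality of the theorem.

Put $M=M_m(\CC)$, ${\mathcal T}=\langle m,m,m\rangle$ and
$\beta=2m^2-m$. Landsberg and Ottaviani [16, \S3] associate with
$t\in M\otimes M\otimes M$ a linear map
$$ \Lambda^{m-1}\CC^{2m-1}\otimes M^\ast\longrightarrow
\Lambda^m\CC^{2m-1}\otimes M. $$
It depends linearly on $t$ and is equivariant for $GL(M)\times GL(M)$
acting on the second and third factors. It has rank at most
$\binom{2m-2}{m-1}$ for decomposable $t$, and is invertible for
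$t={\mathcal T}$. Its determinant $F(t)$ is a form of degree
$d=m^2\binom{2m-1}{m-1}$. If $v$ is decomposable, then $F(t+sv)$ has
degree at most $\binom{2m-2}{m-1}=d/\beta$ in $s$.

Deleting a bounded number of columns of $\lambda$, we may assume by
Lemma 5 that $d$ divides $N$. Average $F^{N/d}$ over the maps
$x\mapsto axb^{-1}$ of the first factor, where $a,b\in SU(m)$, and
call the result $f$. Such a map has the same effect on ${\mathcal T}$
as the maps $y\mapsto b^{-1}y$ and $z\mapsto za$ of the other two
factors. These have determinant $1$, so
$f({\mathcal T})=F({\mathcal T})^{N/d}\ne0$. The form $f$ is invariant
under left and right multiplications by $SU(m)$ in each of the three
factors separately.

Let $\varphi$ be the polarization of $f$, regarded as a linear
functional on $(M\otimes M\otimes M)^{\otimes N}$. The average of
${\mathcal T}^{\otimes N}$ over $SU(m)^6$ is $\langle V,V,V\rangle$.
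Hence $\varphi(\langle V,V,V\rangle)=f({\mathcal T})\ne0$. Moreover,
$f(t+sv)$ has degree at most $N/\beta$ in $s$ for decomposable $v$. So
$\varphi$ vanishes on any product in which one decomposable tensor
occurs more than $N/\beta$ times.

Take an invariant decomposition of $\langle V,V,V\rangle$ of length
$r(\lambda)$. We may assume that $r(\lambda)\leq\beta^N$. The
functional $\varphi$ is nonzero on some member; let $H$ be its
stabilizer. By Lemma 12, $\varphi$ is nonzero on an $H$-regular
tensor. So every large block of $H$ has at most $N/\beta$ points. By
Lemma 11.1), $k(H)=O(N/\ln N)$. Thus, for large $N$, $\widehat H$ is a
Young subgroup whose parts all have size at most $N/\beta$, and its
order is at most $((N/\beta)!)^\beta$. By Lemma 11.2),
$$ r(\lambda)\geq|S_N:H|\geq\frac{N!}{((N/\beta)!)^\beta\,
\lfloor\sqrt N\rfloor!}=\beta^{N-o(N)}. $$
This proves Theorem 4. \eop

\medskip

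\begin{center}\textbf{References}\end{center}
\medskip

1. Burichenko V.P., Symmetries of matrix multiplication algorithms. I
// arXiv: 1508.01110, 2015.

2. Chiantini L., Ikenmeyer C., Landsberg J.M., Ottaviani G., The
geometry of rank decompositions of matrix multiplication I: $2\times2$
matrices // Experimental Mathematics 28:3 (2019), 322--327.

3. Grochow J.A., Moore C., Matrix multiplication algorithms from group
orbits // arXiv: 1612.01527, 2016.

4. Burichenko V.P., Non-existence of a short algorithm for
multiplication of $3\times3$ matrices with group $S_4\times S_3$ //
arXiv: 2211.03404, 2022.

5. Burichenko V.P., Non-existence of a short algorithm for
multiplication of $3\times3$ matrices with group $S_4\times S_3$, II
// arXiv: 2211.04032, 2022.

6. Burichenko V.P., On automorphism group of a possible short
algorithm for multiplication of $3\times3$ matrices // arXiv:
2211.06485, 2022.

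7. Ballard G., Ikenmeyer C., Landsberg J.M., Ryder N., The geometry of
rank decompositions of matrix multiplication II: $3\times3$ matrices
// J.~Pure Appl. Algebra 223:8 (2019), 3205--3224.

8. Grochow J.A., Moore C., Designing Strassen's algorithm // arXiv:
1708.09398, 2017.

9. Lotti G., Romani F., On the asymptotic complexity of rectangular
matrix multiplication // Theoret. Comput. Sci. 23 (1983), 171--185.

10. Coppersmith D., Winograd S., Matrix multiplication via arithmetic
progressions // J.~Symbolic Comput. 9 (1990), 251--280.

11. OpenAI, An upper bound of $9/4$ for the matrix multiplication
exponent. Preprint, github.com/openai/math, 2026.

12. Gurevich S., Howe R., Small representations of finite classical
groups // arXiv: 1609.01276, 2016.

13. Guralnick R.M., Larsen M., Tiep P.H., Character levels and
character bounds // Forum Math. Pi 8 (2020), e2.

14. Dawar A., Wilsenach G., Symmetric arithmetic circuits // arXiv:
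2002.06451, 2020.

15. Kaski P., Micha\l ek M., A universal sequence of tensors for the
asymptotic rank conjecture // arXiv: 2404.06427, 2024.

16. Landsberg J.M., Ottaviani G., New lower bounds for the border rank
of matrix multiplication // Theory of Computing 11 (2015), 285--298.
Cited from arXiv: 1112.6007.

17. Blasiak J., Cohn H., Grochow J.A., Pratt K., Umans C., Matrix
multiplication via matrix groups // arXiv: 2204.03826, 2022.

18. Landazuri V., Seitz G.M., On the minimal degrees of projective
representations of the finite Chevalley groups // J.~Algebra 32
(1974), 418--443.

19. Carter R.W., Simple Groups of Lie Type. Wiley, 1972.

20. Fulton W., Harris J., Representation Theory. A First Course.
Springer, 1991.

21. Dixon J.D., Mortimer B., Permutation Groups. Springer, 1996.

22. Schur I., \"Uber die Darstellung der symmetrischen und der
alternierenden Gruppe durch gebrochene lineare Substitutionen //
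J.~Reine Angew. Math. 139 (1911), 155--250.

\end{document}
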